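# A Bound on the Value of Unlabeled Data for Majority Votes of Binary Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-learning and semi-supervised boosting look for a majority vote whose margin is at least $\gamma$ on all the data. We bound the number of labels that this margin assumption can save when the voters are binary and have VC dimension $d$. The comparison is made for each input distribution separately, in the worst case over noiseless targets of margin $\gamma$, against a learner that knows the distribution exactly. If this learner reaches every risk $\epsilon$ with $L/\epsilon$ labels, then one fixed supervised learner does so with $\tilde O(dL^2/\epsilon)$ labels. If it is only known to reach risk $\epsilon/\mathrm{polylog}(1/(\gamma\epsilon))$ with $l$ labels, the supervised learner reaches risk $\epsilon$ with $\tilde O(d\min\{l/\gamma,l^3\}/\epsilon^2)$ labels. Up to logarithms, decision stumps attain both the square and the factor $1/\gamma$. Both bounds fail for real-valued voters. Finally, when some vote has margin $\gamma$ on a partially labeled sample, margin $\tilde\Omega(\gamma^2)$ can be reached without reading the unlabeled examples, and we prove that reaching $\gamma^{2-a}$ is NP-hard under randomized reductions for every fixed $a\in(0,1)$.

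## 1 Introduction

The unsigned margin of a majority vote can be computed without labels. Amini, Laviolette and Usunier [1] used this fact to bound the transductive risk of the vote, and derived a self-learning algorithm that pushes the decision boundary away from the unlabeled examples. Semi-supervised boosting [5] has the same aim. The hope behind these methods is that few classifiers have a large margin on the unlabeled data, so that few labels suffice to choose among them [2,16].

How many labels can be saved in this way? With voters of VC dimension $d$ and margin $\gamma$, supervised learning to risk $\epsilon$ takes order $d/(\gamma^2\epsilon)$ labels in the worst case [13]. Existing bounds leave open that, on a favorable distribution, unlabeled data remove the whole factor $1/\gamma^2$. For linear separators they do.

Ben-David, Lu and Pál [3] proposed to answer such questions by comparing, distribution by distribution, a supervised learner with a learner that knows the distribution. In this model a factor of the order of the VC dimension can be gained [8,10]. Dughmi and Pour [9] study a weaker benchmark, restricted to guarantees that can be certified from an unlabeled sample, for which the overhead of supervised learning is quadratic. Here the benchmark is unrestricted, and the margin assumption makes the set of targets depend on the distribution.

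We show that for binary voters the saving is at most polynomial on every distribution. Up to the factor $d$ and logarithms, unlabeled data can at best replace the constant of a $1/\epsilon$ learning curve by its square root. At a fixed accuracy, they can remove one factor $1/\gamma$ but not both.

The reason is that a vote of an odd number $k$ of binary voters has margin at least $1/k$ everywhere. Unlabeled data can therefore never discard the short votes. We prove that if the short votes are easy to learn, the voters nearly lie in a linear space of small dimension. Every vote of large margin is then close to a sparse one, which can be learned without unlabeled data.

Section 2 states and proves the bounds. Section 3 treats the optimization problem behind margin-based self-learning. Section 4 gives matching examples, and section 5 concludes.

## 2 Bounds on the Value of Unlabeled Data for the Voted Classifier

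The input space $\mathcal X$ is a finite set, whose size enters none of the bounds. The set of voters $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ has VC dimension $d$, contains the constants and is closed under negation. A distribution $Q$ over $\mathcal H$ defines

$$f_Q(\mathbf x)=\mathbb E_{h\sim Q}h(\mathbf x),\qquad B_Q=\operatorname{sgn}f_Q .$$

Fix $\gamma\in(0,1]$. For a distribution $\mathcal D$ over $\mathcal X$, the possible targets are

$$\mathcal C_\gamma(\mathcal D)\stackrel{def}{=}\{B_Q:\ |f_Q|\ge\gamma\text{ on the support of }\mathcal D\}.$$

We identify functions that agree on the support. The *distance* between $g$ and $g'$ is $\mathcal D(g\ne g')$, and the risk $R$ of a classifier is its distance to the target. Labeled examples are drawn i.i.d. from $\mathcal D$. Taking $\mathcal D$ uniform on a given pool yields a transductive setting.

Let $\ell_{\mathcal D}(\delta)$ be the least number $l\ge1$ of labeled examples with which some learner has expected risk at most $\delta$ for every target in $\mathcal C_\gamma(\mathcal D)$. This learner may be randomized and computationally unbounded, and it knows $\mathcal D$ and $\gamma$. No semi-supervised method does better.

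We use the following relative deviation inequality [16; 6, section 5.1]. Suppose that a class of events has at most $\Pi$ traces on any $2m$ points. Then, with probability at least $1-\eta$ over $m$ i.i.d. points, the true and empirical probabilities of all these events satisfy

$$P\le2\hat P+\Delta,\qquad \hat P\le2P+\Delta,\qquad\Delta=O\big(\ln(2\Pi/\eta)/m\big).\tag{1}$$

Let $\mathcal V_r$ be the set of signs of linear combinations of at most $r$ voters. By Sauer's lemma it has at most $(2m+1)^{(d+1)r}$ traces on $2m$ points. Taking $\eta=2^{-r}/m$, we find that with probability at least $1-1/m$, (1) holds for all the classes $\mathcal V_r$ at once, with $\Delta_r=Cdr\ln(2m)/m$ and $C$ absolute.

Our supervised learner minimizes $2\hat R(g)+\Delta_r$ over $r\ge1$ and $g\in\mathcal V_r$. It depends on $\mathcal H$ only, and its output $\hat g$ satisfies

$$\mathbb E R(\hat g)\le\min_r\min_{g\in\mathcal V_r}\{4R(g)+3\Delta_r\}+1/m.\tag{2}$$

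Let $s_{\mathcal D}(\epsilon)$ be the number of labeled examples that it needs to have expected risk at most $\epsilon$ for every target in $\mathcal C_\gamma(\mathcal D)$. The notation $\tilde O$ hides absolute constants and fixed powers of the logarithms of the parameters, including $1/\gamma$.

### 2.1 Main Result

**Theorem 1** *There is an absolute constant $c>0$ such that the following holds for all $\mathcal H$, $\mathcal D$, $\gamma$ as above and all $\epsilon\in(0,1/2]$. Put $\lambda=\log_2(4/(\gamma\epsilon))$.*

*(a) If $\ell_{\mathcal D}(\delta)\le L/\delta$ for all $\delta\in(0,1)$, then*

$$s_{\mathcal D}(\epsilon)=\tilde O\left(dL^2/\epsilon\right).\tag{3}$$

*If moreover $L\le c/(\gamma\lambda^3)$, then $s_{\mathcal D}(\epsilon)=\tilde O(dL/\epsilon)$.*

*(b) Let $l=\ell_{\mathcal D}(c\epsilon/\lambda^3)$. Then*

$$s_{\mathcal D}(\epsilon)=\tilde O\left(d\min\{l/\gamma,\ l^3\}/\epsilon^2\right).\tag{4}$$

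*If moreover $l^2\le c/(\gamma\lambda^2)$, then $s_{\mathcal D}(\epsilon)=\tilde O(dl/\epsilon)$.*

Part (a) exhibits a threshold. If the semi-supervised constant $L$ is somewhat below $1/\gamma$, the unlabeled data saved only a factor $\tilde O(d)$. Section 4 shows that a quadratic saving occurs at $L=\tilde O(1/\gamma)$. Part (b) assumes nothing about the learning curve.

The usual transductive analysis [16] counts the labelings that have a large margin. When this count is the benchmark, ordinary margin-maximizing boosting can replace our learner.

**Proposition 2** *Let $L=\log_2|\mathcal C_\gamma(\mathcal D)|$ and let the target belong to $\mathcal C_\gamma(\mathcal D)$. Any learner that returns a vote with $yf_Q(\mathbf x)\ge\gamma/2$ on its $m$ labeled examples has expected risk*

$$\tilde O\left(\frac{L+d\min\{L,1/\gamma\}^2}{m}\right).$$

### 2.2 Proofs

Put $j=2\lfloor1/(16\gamma)\rfloor$ and $q=\log_2(2/\gamma)$. Let $\mathcal G$ be the set of sums of at most $j$ voters. The first lemma passes from the signs of these sums to their exact values.

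**Lemma 3** *If $\mathcal C_\gamma(\mathcal D)$ can be partitioned into $N$ parts of diameter at most $\rho$, then $\mathcal G$ can be partitioned into at most $N^{5q}$ parts of diameter at most $5q\rho$.*

**Proof** We may assume $j>0$. Let $g,g_0\in\mathcal G$, and let $t$ be an integer with $-2j\le t<2j$. The function $2(g-g_0)-(2t+1)$ takes odd values and is a sum of at most $8j\le1/\gamma$ voters. Hence the classifier that tests $g-g_0>t$ belongs to $\mathcal C_\gamma(\mathcal D)$. For other integers $t$ this classifier is constant, and the conclusion still holds.

Let $I=\lceil\log_2(4j)\rceil\le q$ and $a_i=2^{I-1-i}$. For $i=0,\dots,I$ we construct a partition of $\mathcal G$ into at most $N^{5i}$ parts, such that any two members of a part satisfy

$$\mathcal D(|g-g'|>a_i)\le5i\rho.$$

Since $a_0\ge2j$, the trivial partition works for $i=0$.

Given a part at level $i$, fix a member $g_0$. Associate with each member $g$ the five classifiers that test

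$$g-g_0\ge-a_i,\qquad g-g_0>t\quad\text{for }t\in\{-a_i/2,\ 0,\ a_i/2,\ a_i\}.$$

They belong to $\mathcal C_\gamma(\mathcal D)$ because $g-g_0$ is integer valued. Split the part according to the five parts of $\mathcal C_\gamma(\mathcal D)$ that contain these classifiers.

Suppose that $g$ and $g'$ stay together. Their five tests agree outside a set of mass $5\rho$, and $|g-g_0|\le a_i$ outside a set of mass $5i\rho$. At all other points, $g-g_0$ and $g'-g_0$ lie in a common interval of length $a_i/2$. This completes the induction. Finally $a_I=1/2$, and integers at distance at most $1/2$ are equal. $\square$

For a list $J$ of voters and a list $S$ of points, let $\operatorname{rk}(J,S)$ be the rank of the matrix $(h(\mathbf x))_{h\in J,\mathbf x\in S}$. We write $\mathrm{Ent}$ for the entropy in bits and $h_2$ for the binary entropy.

**Lemma 4** *Assume the hypothesis of lemma 3, with $5q\rho\le1/2$. Let $K\ge5q\log_2N$ and $\beta\ge h_2(5q\rho)+5q^2\rho$. Then*

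$$\mathbb E_{S\sim\mathcal D^m}\operatorname{rk}(J,S)\le K+\beta m\quad\text{for all }m\text{ and all lists }J\text{ with }|J|\le j.\tag{5}$$

**Proof** Let $V$ be the sum of a uniformly random sublist of $J$. Fix $S$ and a basis of the rows, and condition on the choices made outside this basis. The vector $V|_S$ then takes $2^{\operatorname{rk}(J,S)}$ equally likely values. Hence $\mathbb E\operatorname{rk}(J,S)\le\mathrm{Ent}(V|_S\mid S)$.

Let $Y$ be the part of $\mathcal G$ that contains $V$, so that $\mathrm{Ent}(Y)\le K$. For $\mathbf x\sim\mathcal D$, a fixed member of $Y$ predicts $V(\mathbf x)$ with error probability at most $5q\rho$. Since $V(\mathbf x)$ has at most $2j+1\le2^q$ values, Fano's inequality gives $\mathrm{Ent}(V(\mathbf x)\mid Y,\mathbf x)\le\beta$. Subadditivity of entropy yields (5). $\square$

**Proof of Theorem 1** Call $Q$ *$r$-sparse* if some linear combination $g$ of at most $r$ voters satisfies

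$$\mathcal D(|g-f_Q|\ge\gamma)\le\epsilon.$$

If every $Q$ is $r$-sparse, then every target is within $\epsilon$ of $\mathcal V_r$, and (2) gives $s_{\mathcal D}(5\epsilon)=\tilde O(dr/\epsilon)$. Replacing $\epsilon$ by $\epsilon/5$ affects only constants, so it suffices to bound $r$.

Drawing voters from $Q$ and applying Hoeffding's inequality, as in [15], always gives

$$r=O(\lambda/\gamma^2).\tag{6}$$

We defer two better bounds to lemma 5. For a small absolute constant $c_0$, suppose that (5) holds with $1\le K\le c_0/\gamma$ and $0<\beta\le c_0\epsilon/\lambda$. Then we may take

$$r=O(K/(\gamma\epsilon)),\tag{7}$$

and also

$$r=O(\lambda K)\quad\text{if }\gamma K^2\beta\le c_0\epsilon/\lambda.\tag{8}$$

*(a)* If $L>c/(\gamma\lambda^3)$, then (6) gives $r=O(\lambda^7L^2)$, which proves (3). Assume now that $L\le c/(\gamma\lambda^3)$.

Put $\rho=c_1\gamma\epsilon/\lambda^3$, where $c_1$ is a small constant depending on $c_0$. Let $\mathcal P$ be a maximal subset of $\mathcal C_\gamma(\mathcal D)$ with pairwise distances above $\rho$, and let $E=\log_2|\mathcal P|$. Draw a target uniformly from $\mathcal P$, and draw $m=\lceil(E+1)/\rho\rceil$ points. With probability at least $1-2^Ee^{-\rho m}\ge1/2$, no other member of $\mathcal P$ gives these points the same labels. Given the points, the labels therefore have entropy at least $E/2$.

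On the other hand, for $i\ge2L$, the label of point $i+1$ can be predicted from the first $i$ labeled examples with error probability at most $L/i$. The chain rule and Fano's inequality give

$$E/2\le2L+1+\sum_{2L\le i<m}h_2(L/i)=O(L\log^2(2m)).$$

It follows that $E=O(L\log^2(2L/\rho))=O(\lambda^2L)$.

Assigning each target to a nearest member of $\mathcal P$ gives parts of diameter at most $2\rho$. For $c_1$ small enough, lemma 4 yields (5) with $K=O(\lambda^3L)$ and $\beta=c_0\gamma\epsilon/\lambda$. For $c$ small enough we have $\gamma K\le c_0$, which also implies the condition in (8). Thus $r=O(\lambda^4L)$, and both claims follow.

*(b)* Put $\delta=c\epsilon/\lambda^3$. We use the packing argument of Benedek and Itai [4]. Let $\mathcal P$ be a maximal subset of $\mathcal C_\gamma(\mathcal D)$ with pairwise distances above $4\delta$. For each target in $\mathcal P$, the semi-supervised learner has risk at most $2\delta$ with probability at least $1/2$. Once its $l$ points and its random seed are fixed, it has at most $2^l$ outputs, each within $2\delta$ of at most one member of $\mathcal P$. Hence $|\mathcal P|\le2^{l+1}$.

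We apply lemma 4 with $N=2^{l+1}$ and $\rho=8\delta$. For $c$ small enough, (5) holds with $K=10\lambda l$ and $\beta=c_0\epsilon/\lambda$. Using (7) if $\gamma K\le c_0$, and (6) otherwise, we obtain $r=\tilde O(l/(\gamma\epsilon))$.

If $l^2\le c/(\gamma\lambda^2)$, then $\gamma K\le\gamma K^2\le100c\le c_0$, and (8) gives $r=O(\lambda^2l)$. Otherwise $1/\gamma=O(\lambda^2l^2)$, so the preceding bound is also $\tilde O(l^3/\epsilon)$. $\square$

**Lemma 5 (equations (7) and (8))** *There is an absolute constant $c_0>0$ with the following property. If (5) holds with $1\le K\le c_0/\gamma$ and $0<\beta\le c_0\epsilon/\lambda$, then every $Q$ is $O(K/(\gamma\epsilon))$-sparse. If also $\gamma K^2\beta\le c_0\epsilon/\lambda$, then every $Q$ is $O(\lambda K)$-sparse.*

**Proof** Since $\gamma\le c_0$, we may assume $j\ge1/(16\gamma)$. Put $m=\lceil K/\beta\rceil$, so that $\beta m\le2K$.

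Call a point *free* for a linear space of functions and a list $S$ if some function of the space vanishes on $S$ but not at that point. We will use the following symmetry argument. In a matrix of rank $k$, at most $k$ columns lie outside the span of the other columns. If $n$ columns are exchangeable, the last one therefore does so with probability at most $\mathbb E k/n$. The same holds for rows.

*Step 1: linearizing most voters.* Draw $S\sim\mathcal D^m$, $\mathbf x\sim\mathcal D$ and $J\sim Q^i$ independently. Let $p_i$ be the probability that $\mathbf x$ is free for $\operatorname{span}J$ and $S$. Adding a voter keeps a free point free, so $p_i$ is nondecreasing. By (5),

$$p_j\le K/(m+1)+\beta\le2\beta.$$

We can therefore fix $i$ with $j/2\le i<j$ and

$$p_{i+1}-p_i\le4\beta/j.\tag{9}$$

Choose voters of $J$ whose restrictions to $S$ form a basis of the rows, and let $U$ be their span, as functions on $\mathcal X$. Let $\mathcal H_0$ be the set of voters $h$ that agree on $S$ with a member of $U$. This member is unique, and we denote it by $u_h$. Define

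$$\mathcal X_0=\Big\{\mathbf x:\ u(\mathbf x)^2\le\sum_{\mathbf x'\in S}u(\mathbf x')^2\ \text{ for all }u\in\operatorname{span}J\Big\}.$$

No point of $\mathcal X_0$ is free, and $|u_h|\le\sqrt m$ on $\mathcal X_0$ for every $h\in\mathcal H_0$. Call a pair $(\mathbf x,h)\in\mathcal X_0\times\mathcal H_0$ *exceptional* if $h(\mathbf x)\ne u_h(\mathbf x)$. We bound four expectations over $J$ and $S$.

- By (5), $\mathbb E\dim U\le3K$.
- Symmetry among $i+1\le j$ rows gives $\mathbb E\,Q(\mathcal H\setminus\mathcal H_0)\le3K/(i+1)\le6K/j$.
- Consider the orthogonal projector of $\mathbb R^{m+1}$ onto the evaluations of $\operatorname{span}J$ at $(S,\mathbf x)$. Its trace is its rank, so by symmetry its last diagonal entry has expectation at most $2\beta$. If that entry is at most $1/2$, then $\mathbf x\in\mathcal X_0$. Thus $\mathbb E\,\mathcal D(\mathcal X\setminus\mathcal X_0)\le4\beta$.
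- For an exceptional pair, $h-u_h$ vanishes on $S$ but not at $\mathbf x$. The point $\mathbf x$ is not free, and it becomes free when $h$ is added to $J$. By (9), the expected $\mathcal D\times Q$ mass of the exceptional pairs is at most $4\beta/j$.

By Markov's inequality, some choice of $J$ and $S$ exceeds none of these bounds by more than a factor $5$. For $c_0$ small enough, this choice satisfies

$$\dim U\le15K,\quad Q(\mathcal H_0)\ge\tfrac34,\quad\mathcal D(\mathcal X\setminus\mathcal X_0)\le20\beta,\quad(\mathcal D\times Q)(\text{exceptional})\le\frac{20\beta}{j}.\tag{10}$$

*Step 2: removing the large values.* We perform this step only when $\gamma K^2\beta\le c_0\epsilon/\lambda$. It uses the dimension count behind Gerzon's bound on equiangular lines [14].

The functions $\mathbf 1_{\mathcal X_0}(u^2-1)$, for $u\in U$, span a space $W$ of dimension at most $226K^2$. Put $\alpha=\epsilon/(12\lambda)$, and draw a new list $S'$ of $m'=\lceil226K^2/\alpha\rceil$ points from $\mathcal D$. The points that are free for $W$ and $S'$ have expected mass at most $\alpha$. The voters that form an exceptional pair with a point of $S'$ have expected weight at most

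$$20m'\beta/j=O(\gamma K^2\beta\lambda/\epsilon)=O(c_0).$$

Fix $S'$ for which neither bound is exceeded by more than a factor $3$. Delete these points from $\mathcal X_0$ and these voters from $\mathcal H_0$. For a remaining voter $h$, the member of $W$ associated with $u_h$ vanishes on $S'$, and hence at every remaining point. Therefore $|u_h|=1$ on the new set $\mathcal X_0$.

With or without this step, for $c_0$ small enough we have

$$Q(\mathcal H_0)\ge1/2,\qquad\mathcal D(\mathcal X\setminus\mathcal X_0)\le\epsilon/(2\lambda).$$

*Step 3: iterating.* Call the voters of $\mathcal H_0$ *treated*, and repeat the construction with $Q$ conditioned on the untreated voters. After at most $\lceil\log_2(4/\gamma)\rceil\le\lambda$ rounds, the untreated voters have weight at most $\gamma/4$.

Let $\mathcal X^*$ be the intersection of the sets $\mathcal X_0$, and let $U^*$ be the sum of the spaces $U$. Then $\mathcal D(\mathcal X^*)\ge1-\epsilon/2$, and $U^*$ is spanned by at most $15\lambda K$ voters. Put $e_h=h-u_h$ for a treated voter, using the round in which it was first treated, and put $e_h=0$ otherwise. The untreated weight at least halves in each round, so (10) gives

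$$(\mathcal D\times Q)\big(\mathbf x\in\mathcal X^*,\ e_h(\mathbf x)\ne0\big)\le40\beta/j\le640\beta\gamma.\tag{11}$$

Let $u=\sum_{h\text{ treated}}Q(h)u_h\in U^*$. At every point,

$$|f_Q-u-\mathbb E_Qe_h|\le\gamma/4.\tag{12}$$

If step 2 was performed, then $|e_h|\le2$ on $\mathcal X^*$. By (11) and Markov's inequality, the points of $\mathcal X^*$ with $|\mathbb E_Qe_h|>\gamma/2$ have mass at most $2560\beta\le\epsilon/2$. Taking $g=u$ and using (12) proves (8).

In general, $e_h^2\le4m$ on $\mathcal X^*$. Draw $h_1,\dots,h_t$ from $Q$, and let $\bar e$ be the average of the functions $e_{h_i}$. By (11),

$$\mathbb E\big[\mathbf 1_{\mathcal X^*}(\bar e-\mathbb E_Qe_h)^2\big]\le2560\,m\beta\gamma/t\le5120\,K\gamma/t.$$

For a suitable $t=O(K/(\gamma\epsilon))$, some draw therefore has $|\bar e-\mathbb E_Qe_h|\le\gamma/2$ on $\mathcal X^*$, outside a set of mass $\epsilon/2$. The function $g=u+\bar e$ is a linear combination of at most $15\lambda K+t$ voters. Together with (12), this proves (7). $\square$

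**Proof of Proposition 2** Let $k$ be the dimension of the span of $\mathcal H$ on the support of $\mathcal D$. The subset sums of linearly independent voters are distinct. Lemma 3 with $\rho=0$ therefore gives $\min\{k,j\}\le5qL$.

If $k\le5qL$, all votes belong to a class of VC dimension at most $5qL$ on the support. By (1), any consistent vote has expected risk $\tilde O(L/m)$.

Otherwise $1/\gamma\le8(j+2)=O(qL)$. The minimum margin bound [7,11] states that, with probability at least $1-1/m$, every vote of margin at least $\gamma/2$ on $m$ labeled examples has risk $O(d\ln^2(2m)/(\gamma^2m))$. In the present case this is $\tilde O(d\min\{L,1/\gamma\}^2/m)$. $\square$

The proof of theorem 1 approximates every function $f_Q$, whatever its margin. With the same sample sizes and an arbitrary labeling $y$, our learner thus has expected risk at most $4\min_Q\mathcal D(yf_Q<\gamma)+\epsilon$. The probability in this bound is the mass of the low margin region plus the joint risk of an error at high margin, the two quantities that appear in [1].

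## 3 Consequences for margin-based self-learning

Theorem 1 limits every self-learning algorithm, whatever its rule for choosing thresholds, since a learner that knows $\mathcal D$ can simulate it. We now consider the optimization problem that these algorithms approach heuristically.

An instance lists the predictions of the voters on $l$ labeled examples and on some unlabeled examples. The *transductive margin* of $Q$ is the minimum of $yf_Q(\mathbf x)$ over the former and of $|f_Q(\mathbf x)|$ over the latter. For hyperplanes, the unsupervised version of this problem is NP-hard to approximate within a constant factor [12]. For votes, we show that ignoring the unlabeled examples gives the best possible exponent.

**Theorem 6** *Consider randomized algorithms whose running time is polynomial in the size of the instance and in $1/\gamma$.*

*(a) If the optimal transductive margin is at least $\gamma$, such an algorithm finds a vote of transductive margin $\Omega(\gamma^2/\ln(2l))$ without reading the unlabeled examples.*

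*(b) Fix $a\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such algorithm distinguishes an optimum of at least $\gamma$ from an optimum below $\gamma^{2-a}$.*

**Proof** Part (a) is the sampling argument of [15]. Maximize the margin on the labeled examples by linear programming, and draw an odd number $t=O(\ln(2l)/\gamma^2)$ of voters from the solution. With probability at least $2/3$, their vote is correct on all labeled examples. Its unsigned margin is at least $1/t$ everywhere.

For part (b) we reduce from 3SAT, with $n$ variables, $n$ large, and three distinct variables per clause. Put $\tau=n^{-\lceil2/a\rceil}$, $M=(n/\tau)^3$ and $\theta=1/300$. An example is a vector of signs, divided into blocks $0,\dots,n$ of length $M$. The voters are its coordinates, their negations and the constants.

For $\mathbf p\in[-2,2]^{n+1}$, let $\mu_{\mathbf p}$ be the product distribution whose coordinates in block $i$ have mean $\tau p_i$. Write $\mathbf e_0,\dots,\mathbf e_n$ for the standard basis. We draw $M^3$ examples from each of the following sources:

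- $\mu_{\theta\mathbf e_0}$ with label $+1$, and $\mu_{-\theta\mathbf e_0}$ with label $-1$;
- for each clause, $\mu_{2\mathbf e_0\pm\mathbf e_{i_1}\pm\mathbf e_{i_2}\pm\mathbf e_{i_3}}$ with label $+1$, using the indices and signs of its literals;
- for each variable $i$, the mixture of the distributions $\mu_{\mathbf e_i+t\mathbf e_0}$ with $t$ uniform in $[-1,1]$, without labels.

Sampling with polynomial precision changes the law of the instance negligibly. The functions $f_Q$ are exactly the functions $f(\mathbf x)=b+\langle\mathbf v,\mathbf x\rangle$ with $|b|+\|\mathbf v\|_1\le1$. If $V_i$ is the sum of $\mathbf v$ over block $i$, the mean of $f$ under $\mu_{\mathbf p}$ is $b+\tau\langle\mathbf p,\mathbf V\rangle$.

Suppose that the formula is satisfiable. Take $b=0$, $V_0=1/(1+3n/2)$ and $V_i=\pm3V_0/2$ according to a satisfying assignment, with equal weights inside each block. Every vector $\mathbf p$ used above has $|\langle\mathbf p,\mathbf V\rangle|\ge\theta V_0$, with the correct sign for the labeled sources. Since $\|\mathbf v\|_2^2\le1/M$, Hoeffding's inequality shows that, with high probability, the transductive margin is at least

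$$\tau\theta V_0/2\ \ge\ \gamma\stackrel{def}{=}\tau/(1500n).$$

For the converse, put $\gamma'=64\tau^2$, which is at most $\gamma^{2-a}$ for large $n$. Halfspaces and slabs have VC dimension $O(nM)$. By (1), with high probability every $f$ of transductive margin at least $\gamma'$ has two properties: it errs with probability at most $1/M$ on each labeled source, and $|f|<\gamma'$ has probability at most $1/M$ on each unlabeled source. We extract a satisfying assignment from such an $f$.

Let $\sigma=\|\mathbf v\|_2$. Under any $\mu_{\mathbf p}$, the variable $Z=f-\mathbb Ef$ has variance $\sigma_{\mathbf p}^2\in[(1-4\tau^2)\sigma^2,\sigma^2]$, and $\mathbb EZ^4\le3\sigma_{\mathbf p}^4$. By Hölder's inequality, its positive and negative parts each have mean at least $\sigma_{\mathbf p}/4$. By the Paley–Zygmund inequality, each is at least $\sigma/9$ with probability at least $1/64$. The first two sources therefore force

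$$|b|+\sigma/9\le\tau\theta V_0.$$

Since $f$ is not zero, it follows that $V_0>0$ and $|b|+3\sigma<\tau V_0/10$. Chebyshev's inequality now gives

$$|\langle\mathbf p,\mathbf V\rangle|\ge V_0/10\ \Longrightarrow\ \mu_{\mathbf p}\big(\operatorname{sgn}f=\operatorname{sgn}\langle\mathbf p,\mathbf V\rangle\big)\ge8/9.\tag{13}$$

Fix a variable $i$, and let $\phi(t)$ be the mean of $\operatorname{sgn}f$ under $\mu_{\mathbf e_i+t\mathbf e_0}$. By multilinearity (the Margulis–Russo formula), $\phi'(t)=\tau\sum_zI_z(t)$. Here $z$ ranges over block $0$, and $I_z(t)$ is half the expected change of $\operatorname{sgn}f$ when $x_z$ goes from $-1$ to $+1$.

If $|v_z|<\gamma'/2$, this change can be nonzero only where $|f|<\gamma'$. These coordinates contribute at most $2\tau$ to $\int_{-1}^1|\phi'|$. There are at most $2/\gamma'$ other coordinates, and Bessel's inequality gives $\sum_zI_z(t)^2\le2$. By the Cauchy–Schwarz inequality they contribute at most $4\tau/\sqrt{\gamma'}=1/2$. Hence $|\phi(1)-\phi(-1)|<1$.

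If $|V_i|\le0.9V_0$, then (13) would make this difference at least $14/9$. So $|V_i|>0.9V_0$ for all $i\ge1$. Assign each variable the sign of $V_i$. A falsified clause would have $\langle\mathbf p,\mathbf V\rangle<-0.7V_0$, and by (13), $f$ would err on its source with probability at least $8/9$. The assignment therefore satisfies the formula. $\square$

## 4 Examples and Lower Bounds

Let $k$ be a large integer, $\gamma=1/k$ and $n=k^2$. Take $\mathcal X=A^n$ for a finite symmetric set $A\subseteq[-1,1]$, with the $2n+2$ voters $\pm1$ and $\pm x_i$. For $\mathbf w\in\{-1,+1\}^n$, let $\mathcal D_{\mathbf w}$ be uniform on $\{\mathbf x:|\langle\mathbf w,\mathbf x\rangle|\ge k\}$. The target $y_{\mathbf w}=\operatorname{sgn}\langle\mathbf w,\cdot\rangle$ is a vote of margin at least $\gamma$ on this set.

**Proposition 7** *(a) If $A=\{-1,+1\}$, so that the voters are decision stumps, then $\log_2|\mathcal C_\gamma(\mathcal D_{\mathbf w})|=O(k\log k)$.*

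*(b) If $A$ consists of the multiples of $1/k$ in $[-1,1]$, so that the voters are real valued, then $|\mathcal C_\gamma(\mathcal D_{\mathbf w})|\le4$.*

*(c) In both cases, for an absolute constant $c'>0$, every supervised learner using at most $c'k^2$ examples has expected risk at least $c'$ on some pair $(\mathcal D_{\mathbf w},y_{\mathbf w})$.*

**Proof** Let $f=b+\langle\mathbf v,\cdot\rangle$, with $|b|+\|\mathbf v\|_1\le1$, have unsigned margin at least $\gamma$ on the support. A move inside the support that changes $f$ by less than $2\gamma$ preserves its sign.

(a) The set $I=\{i:|v_i|\ge\gamma\}$ has at most $k$ elements. Starting from a point $\mathbf x$ of the support, set the coordinates outside $I$ to $y_{\mathbf w}(\mathbf x)w_i$, one at a time. These moves stay in the support and preserve the sign of $f$. The final value is

$$b+\sum_{i\in I}v_ix_i+y_{\mathbf w}(\mathbf x)\sum_{i\notin I}v_iw_i,$$

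and its absolute value is at least $\gamma$. Rounding its at most $k+2$ coefficients to multiples of $\gamma/(k+2)$ does not change its sign. There are $2^{O(k\log k)}$ choices for $I$ and the rounded coefficients.

(b) From $\mathbf x$ we can reach $y_{\mathbf w}(\mathbf x)\mathbf w$ inside the support, moving one coordinate by $1/k$ at each step. The sign of $f$ is thus constant on each of the two halves of the support.

(c) Choose $2^{\Omega(n)}$ vectors $\mathbf w$ with pairwise Hamming distances at least $n/4$. For two of them, write $\langle\mathbf w,\mathbf x\rangle=Z_1+Z_2$ and $\langle\mathbf w',\mathbf x\rangle=Z_1-Z_2$, separating the coordinates on which they agree from the others.

Under the uniform distribution on $\mathcal X$, the coordinates are independent, with variance in $[1/3,1]$. By the Chebyshev and Berry–Esseen inequalities, the event $\{|Z_1|\le k,\ Z_2\ge2k\}$ has probability at least an absolute constant $c_2>0$. It lies in both supports, and the two targets disagree on it. A classifier therefore has risk below $c_2/2$ for at most one of the chosen vectors.

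A labeled example has density at most $2/c_2$ with respect to the uniform distribution on $\mathcal X\times\{-1,+1\}$. Hence $m$ examples carry $O(m)$ bits of mutual information about a uniformly chosen vector. By Fano's inequality, if $m\le c'n$ with $c'$ small, the risk is at least $c_2/2$ with probability at least $1/2$. $\square$

A learner that knows $\mathcal D$ and returns any consistent member of $\mathcal C_\gamma(\mathcal D)$ has expected risk at most $(1+\ln|\mathcal C_\gamma(\mathcal D)|)/l$. For decision stumps, we therefore have $d=O(\log(1/\gamma))$ and $\ell_{\mathcal D_{\mathbf w}}(\delta)=O(\log(1/\gamma)/(\gamma\delta))$, whereas supervised learning needs $\Omega(1/\gamma^2)$ labels at constant risk. Up to logarithms, this matches the square in (3) and in proposition 2, the threshold in theorem 1(a), and the factor $1/\gamma$ in (4).

With the same number of real-valued voters, $O(1/\delta)$ labels suffice when the distribution is known, and the supervised lower bound is unchanged. Theorem 1 thus needs the assumption that the voters are binary.

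## 5 Conclusions

For majority votes of binary classifiers, the large margin assumption has a bounded value. Up to the VC dimension of the voters and logarithms, unlabeled data can take the square root of the constant in a $1/\epsilon$ learning curve, or save a factor $1/\gamma$ at fixed accuracy, and no more. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, they also cannot improve the exponent of the transductive margin that an efficient algorithm can guarantee.

The statistical comparison is a worst case over the targets of margin $\gamma$, so a method may save more on particular targets. We do not claim that the learner of theorem 1 is efficient, although boosting suffices in proposition 2. At a single accuracy, our results place the best exponent of $l$ in (4) between $2$ and $3$, and its exact value remains open.
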